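# Element Theories that Eliminate Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sums over arrays with Presburger guards can be eliminated into Presburger arithmetic. We ask which other element theories eliminate their own sums, where guards are first-order and definability is without parameters. We prove that an expansion of $(\mathbb N,+)$ does so if and only if it defines only semilinear sets or defines multiplication. For finite signatures, entailment between sum constraints, with the arrays existentially quantified on both sides, is decidable exactly in the semilinear case. Among the expansions of $(\mathbb R,+,<,\mathbb Z)$ by closed sets, mixed linear arithmetic is, up to interdefinability, the only decidable one that eliminates sums.

## 1 Introduction

Decision procedures for arrays are usually modular: they call whichever procedure is available for the elements. Combinatory array logic [6] is an example. Raya and Kunčak [20] read it as the theory of a power structure and show that an NP upper bound passes from the existential theory of the elements to the arrays, even with cardinality constraints.

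Raya [19] adds sums to this logic, and at that point fixes the element theory to be Presburger arithmetic. Following Piskac and Kunčak [17], the procedure rewrites a sum as a Kleene star and eliminates the star into the element theory. It also keeps track of the number of summands. There are many decidable expansions of Presburger arithmetic, such as Büchi arithmetic and Semenov's $(\mathbb N,+,2^x)$ [21]. Which of them could take its place? If one fails to eliminate sums, can it be enlarged to a decidable theory that does?

Our results show that no proper expansion can be used, with or without enlargement. Every expansion of $(\mathbb N,+)$ that defines a non-semilinear set also defines a set $A\subseteq\mathbb N^2$ such that addition and the relation "$(p,q)$ is a sum of $m$ elements of $A$" define multiplication. The definition has one negation and no nested sums, so entailment between sum constraints is already undecidable. We prove a counterpart over the reals for closed definable sets. We do not classify satisfiability, but we show that it is undecidable over $(\mathbb N,+,2^x)$, so the transfer theorem of [20] fails for sums.

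Earlier work on the star [10, 17, 18] concerns linear arithmetic. The undecidability result in [19] uses guards that share variables with the rest of the formula, which ours never do. The closest result we know is due to Bès [2]: adding any undefinable cardinality relation to the weak monadic theory of $(\mathbb N,<)$ defines multiplication. It follows that Büchi arithmetic with a count of binary digits defines multiplication. In that setting finite sets are available from the start, whereas we begin with an arbitrary non-semilinear relation. The dichotomy of Bell, Block Gorman and Schulz [1] likewise assumes that the added set is automatic. Our starting point is a theorem of Michaux and Villemaire [15], which needs no such assumption.

## 2 Definability in arithmetic

An **element structure** is an expansion of $(\mathbb N,+)$ or of **mixed linear arithmetic** $\mathcal L=(\mathbb R,+,<,\mathbb Z)$. **Definable** always means first-order definable without parameters. A structure is **decidable** if its first-order theory is.

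For a set $B$ of vectors, $B^{[m]}$ is the set of sums of $m$ elements of $B$, with repetitions allowed and $B^{[0]}=\{0\}$. The **star** and the **counted star** of $B$ are
$$B^*=\bigcup_{m\in\mathbb N}B^{[m]},\qquad \widehat B=(\{1\}\times B)^*=\{(m,x)\mid x\in B^{[m]}\}.$$
The counted star is the operator of the theory $LIA^{card}$ of [19].

A set of integer vectors is **semilinear** if it is a finite union of sets $b+P^*$ with $P$ finite. An expansion of $(\mathbb N,+)$ is **proper** if it defines a non-semilinear set. We use the following results.

**Theorem 1** ([9], see also [17]). *The Presburger-definable sets are effectively the semilinear sets, and they are effectively closed under star.*

**Theorem 2** (Michaux and Villemaire [15], see also [16]). *Every proper expansion of $(\mathbb N,+)$ defines an infinite subset of $\mathbb N$ in which the gaps between consecutive elements are unbounded.*

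A set $R$ of positive reals is **lacunary** if it is infinite and there is $\varepsilon>0$ such that $r'\ge(1+\varepsilon)r$ for all $r<r'$ in $R$.

A **positive formula** over sets $B_1,\dots,B_s$ is built with $\wedge,\vee,\exists$ from linear equations and inequalities with integer coefficients and from atoms $\bar t\in\widehat{B_j}$. Here $\bar t$ is a tuple of affine terms with integer coefficients. Note that $x\in B_j$ can be written $(1,x)\in\widehat{B_j}$.

A **one-negation formula** has the form $\exists\bar w.\,\alpha\wedge\neg\beta$ with $\alpha,\beta$ positive. Up to equivalence, these formulas are closed under conjunction and existential quantification.

## 3 Array theories with sums

We take the language of [19, Definition 5] and let the element structure vary.

**Definition 3.** A *sum constraint* over an element structure $\mathcal M$ is a formula
$$F(S_1,\dots,S_k,\bar\sigma)\wedge\bigwedge_{i=1}^kS_i=\{n\in\mathbb N\mid\varphi_i(\bar c(n))\}\wedge\bar\sigma=\sum_{n:\ \varphi_0(\bar c(n))}\bar c(n).$$
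Here $\bar c$ is a tuple of arrays with entries in $\mathcal M$. The *guards* $\varphi_i$ are first-order formulas of $\mathcal M$ with no other free variables. The formula $F$ is a Boolean combination of inclusions between Boolean set terms and of linear constraints, with integer coefficients, on $\bar\sigma$ and the cardinalities of such terms.

In a model, the sum must have finitely many non-zero terms, and every cardinality mentioned must be finite.

**Definition 4.** Designate some components of $\bar\sigma$ as outputs. The *summary* of a sum constraint is the set of values of the outputs in its models. The structure $\mathcal M$ *eliminates sums* if it defines every summary. The *entailment problem* asks whether the summary of one given constraint is contained in that of another.

The next proposition is the passage from sums to stars of [17, 19], for arbitrary guards.

**Proposition 5.** *Every summary is first-order definable, effectively, from linear constraints and counted stars of definable sets. Every positive formula over definable sets defines a summary. Hence $\mathcal M$ eliminates sums if and only if its definable sets are closed under star.*

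*Proof.* Let $B_1,\dots,B_s$ be the Venn regions of $\varphi_0,\dots,\varphi_k$, and let $I_j=\{n\mid\bar c(n)\in B_j\}$. The truth of $F$ depends only on $\bar\sigma$ and the sizes of the $I_j$. Take a disjunction over the non-empty set of those $j$ for which $I_j$ is infinite.

- If $I_j$ is finite, its size and its sum form an arbitrary element of $\widehat{B_j}$.
- If $I_j$ is infinite and $\varphi_0$ fails on $B_j$, we need only $B_j\ne\emptyset$.
- If $I_j$ is infinite and $\varphi_0$ holds on $B_j$, we need $0\in B_j$, and the sum is an arbitrary element of $B_j^*$.

Adding the sums of the regions on which $\varphi_0$ holds gives $\bar\sigma$.

For the second claim, put the positive formula in prenex form and represent each variable by the sum of an unconstrained array. For each atom $\bar t\in\widehat B$, introduce a tuple of arrays and add to $\varphi_0$ the conjunct that its entry lies in $\{0\}\cup(\{1\}\times B)$. The sums of these tuples range independently over the non-empty sets $\widehat B$. We obtain $F$ by replacing each atom with the equation between $\bar t$ and the corresponding sum. This is correct because the atoms occur positively. ∎

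## 4 Classification

Our main result is the following.

**Theorem 6.** *Every proper expansion of $(\mathbb N,+)$ defines a set $A\subseteq\mathbb N^2$ such that every recursively enumerable relation is defined by a one-negation formula over $A$.*

**Corollary 7.** *Let $\mathcal M$ be an expansion of $(\mathbb N,+)$.*

1. *$\mathcal M$ eliminates sums if and only if it is not proper or it defines multiplication.*
2. *If $\mathcal M$ is proper, no decidable structure on $\mathbb N$ defines all the summaries over $\mathcal M$.*
3. *If the signature is finite, entailment over $\mathcal M$ is decidable if and only if $\mathcal M$ is not proper.*

*Proof.* If $\mathcal M$ is not proper, its definable sets are closed under star by Theorem 1. If it defines multiplication, they are closed under star by Gödel's coding of finite sequences. If $\mathcal M$ is proper, then $\widehat A$ and the graph of addition are summaries, and together they define multiplication. This proves 1 and 2.

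If $\mathcal M$ is not proper and has finite signature, fix a Presburger definition of each symbol. Proposition 5 and Theorem 1 then translate an entailment into a Presburger sentence.

If $\mathcal M$ is proper, let $\exists\bar w.\,\alpha(x,\bar w)\wedge\neg\beta(x,\bar w)$ define the halting set. A number $j$ lies outside this set exactly when $\alpha\wedge x=j$ implies $\beta$. By Proposition 5, this is an instance of entailment. ∎

In the last reduction, the right-hand constraint is fixed and only one numeral varies on the left. The guards are quantifier-free once $A$ is taken as a predicate.

We now describe the steps of the proof of Theorem 6. Once $A$ is chosen, we write $v\preceq u$ for the positive formula $v\in\widehat A\wedge u-v\in\widehat A$. A formula $\mu(x,y,z)$ **multiplies** if it is equivalent to $z=xy$ for all $x,y,z\in\mathbb N$ with $x\ge1$.

**Structures with a lacunary set.** A lacunary set may satisfy many additive relations, and we cannot assume that it has an infinite definable subset free of them. However, prescribing the number of summands makes most sums unambiguous. We prove this by counting in Appendix A.

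**Lemma 8.** *Let $R$ be lacunary and $n\ge1$. There are $t_1,\dots,t_n\in R$ with $t_{i+1}\ge2t_i$ whose sum has, up to order, no other representation as a sum of $n$ elements of $R$.*

Such a sum can be used to code a finite path. Partial sums then code sets of edges, and the number of summands measures distance along the path. Appendix B turns this into the following statement, which holds over both $\mathbb N$ and $\mathbb R$.

**Proposition 9.** *Let $R$ be lacunary and $A=\{(r,r')\in R\times R\mid r<r'\}$. Some one-negation formula over $R$ and $A$ multiplies.*

**Structures without a lacunary set.** Here we use convexity to force all summands to be equal. This gives multiplication by certain special numbers, whose quotients approximate every positive integer. Dense sets of quotients are a familiar source of undecidability over the reals; see [12].

**Proposition 10.** *Let $\mathcal M$ be a proper expansion of $(\mathbb N,+)$ that defines no lacunary set. Then it defines a set $A\subseteq\mathbb N^2$ over which some one-negation formula multiplies.*

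*Proof.* For an element $v$ of an infinite set $V\subseteq\mathbb N$, write $v^+$ for the next element. If $V$ is definable, then
$$v^+/v\to1\quad\text{as }v\to\infty\text{ in }V.\tag{1}$$
Otherwise the definable set $\{v\in V\mid v>0\wedge kv^+\ge(k+1)v\}$ would be infinite for some $k\ge1$, and hence lacunary.

Let $E$ be the set given by Theorem 2, and let $f(x)$ be the least $e\in E$ with $e^+-e\ge x$. The function $f$ is definable and tends to infinity. By (1) we have $x\le f(x)^+-f(x)=o(f(x))$, so $f(x)/x\to\infty$. Let $A$ be the graph of $f$, and put
$$\mathrm{Sc}(v,n,z):=\exists w.\ (n,z,w)\in\widehat A\ \wedge\ \neg\exists a,b.\,\big(a\ne v\wedge(1,a,b)\preceq(n,z,w)\big).$$
If this holds, then $(z,w)$ is a sum of $n$ elements of $A$, all with first coordinate $v$. So $\mathrm{Sc}(v,n,z)$ implies $z=nv$.

For irrational $\lambda>0$, the function $f(x)-\lambda x$ is injective and tends to infinity, so it has a unique minimiser $v_\lambda\in\mathbb N$. Suppose that $n\cdot(v_\lambda,f(v_\lambda))=\sum_{i=1}^n(x_i,f(x_i))$. Then the values $f(x_i)-\lambda x_i$ add up to $n$ times the minimum, so every $x_i$ equals $v_\lambda$. Thus $\mathrm{Sc}(v_\lambda,n,nv_\lambda)$ holds for all $n$. The numbers $v_\lambda$ are unbounded, since $f(v_\lambda+1)-f(v_\lambda)\ge\lambda$.

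It follows that, for each $N$, the set
$$V_N=\{v\ge1\mid\mathrm{Sc}(v,n,nv)\text{ for all }n\le N\}$$
is infinite. It is definable in $\mathcal M$ itself, because its definition involves at most $N$ summands. So (1) applies to $V_N$.

Let $\mu(x,y,z)$ state that there are $v,a,b$ with
$$a\le xv\le b,\qquad zv-v<ya,\qquad yb<zv+v,\tag{2}$$
where each of the products $xv,zv,ya,yb$ is an existential variable constrained by $\mathrm{Sc}$, with $v,v,a,b$ respectively as first argument. This is a one-negation formula. It implies $zv-v<xyv<zv+v$, and hence $z=xy$.

Conversely, let $z=xy$ with $x\ge1$, and put $N=\max(x,y,z)$. For $v\in V_N$, let $a\le xv<b$ be consecutive elements of $V_N$. Then $a\ge v$ and $b-a\le(b/a-1)xv$. By (1), $y(b-a)<v$ for large $v$, and this gives (2). ∎

*Proof of Theorem 6.* Apply Proposition 9 or Proposition 10. In the first case $R\subseteq\mathbb N$ has no largest element, so $\widehat R$ is a projection of $\widehat A$. In both cases, therefore, a one-negation formula $\mu$ over $A$ alone multiplies. The formula $\mu(x+1,y,z+y)$ defines $z=xy$ on all of $\mathbb N^3$. By the Davis–Putnam–Robinson–Matiyasevich theorem [14], every recursively enumerable relation is a projection of a conjunction of linear equations and equations $z=xy$. ∎

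**Real elements.** Over the reals we obtain a similar alternative for closed sets. The proof is in Appendix C.

**Theorem 11.** *Let $\mathcal R$ be an expansion of $\mathcal L$ that eliminates sums. Then $\mathcal R$ defines multiplication on $\mathbb N$, or every closed set definable in $\mathcal R$ is definable in $\mathcal L$.*

For example, a decidable expansion of $\mathcal L$ that eliminates sums cannot define an irrational number, a circle or the Cantor set.

The word "closed" cannot be dropped, since $\mathbb Q$ is not definable in $\mathcal L$ and the following holds. The case of $\mathcal L$ is essentially due to Piskac and Kunčak [18]. Appendix D proves both cases.

**Proposition 12.** *The structures $\mathcal L$ and $(\mathcal L,\mathbb Q)$ are decidable and eliminate sums.*

A structure that defines addition and multiplication on $\mathbb N$ is undecidable, so we obtain:

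**Corollary 13.** *A decidable expansion of $\mathcal L$ by closed sets eliminates sums if and only if it has the same definable sets as $\mathcal L$.*

**Satisfiability.** The structure $(\mathbb N,+,2^x)$ is decidable [21], and its existential theory is in NP [5]. For this structure, the negation in Theorem 6 is unnecessary.

**Proposition 14.** *Satisfiability of sum constraints over $(\mathbb N,0,1,+,2^x)$ is undecidable, even with quantifier-free guards.*

*Proof.* Let $B=\{(t,2^t,2^{2t})\mid t\in\mathbb N\}$. The graph of $2^x$ is a projection of $B$. We claim that
$$z=a2^k\iff(2^k,\ z,\ 2^{k+a},\ 2^{k+2a})\in\widehat B.$$
From left to right, take $2^k$ summands with $t=a$. From right to left, the summands satisfy
$$\sum_i(2^{t_i}-2^a)^2=2^{k+2a}-2\cdot2^a2^{k+a}+2^k2^{2a}=0,$$
so all $t_i$ equal $a$.

Büchi and Senger [4] showed that multiplication is existentially definable from addition, order and the function $(a,k)\mapsto a2^k$. After naming subterms, such a definition becomes a positive formula over $B$. Proposition 5 now gives a reduction from Hilbert's tenth problem. ∎

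## 5 Conclusion

Elimination of sums characterises Presburger arithmetic among the decidable expansions of $(\mathbb N,+)$, and mixed linear arithmetic among its decidable expansions by closed sets. Over $\mathbb N$, a decision procedure for entailment with richer elements must therefore restrict the guards or the way sums are combined.

We leave open how few sums are needed. For $A\subseteq\mathbb N$ the star $A^*$ is always semilinear, while Theorem 6 uses the counted star of a subset of $\mathbb N^2$. We do not know whether the counted star of a definable subset of $\mathbb N$ always suffices for a first-order definition of multiplication.

## Appendix

### A Sums with a unique representation

*Proof of Lemma 8.* Let $\varepsilon\le1$ witness that $R$ is lacunary, and put $K=1+2/\varepsilon\ge3$. Call a finite subset of $R$ *spread* if $r'\ge Kr$ for all its elements $r<r'$. A spread set with maximum $r$ has sum less than
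$$rK/(K-1)=(1+\varepsilon/2)r.\tag{3}$$

Let $W$ consist of $L$ consecutive elements of $R$, and put $\eta=(\varepsilon/4)\min W$. Implied constants below depend only on $n$ and $\varepsilon$.

The sums of two distinct spread subsets of $W$ differ by at least $\eta$. Indeed, cancel their common elements and let $r$ be the largest remaining one. By (3), what remains of the set not containing $r$ has sum at most
$$\frac{1+\varepsilon/2}{1+\varepsilon}\,r\le r-\frac{\varepsilon r}{4}\le r-\eta.$$

Let $W'=R\cap[\eta/n,\max W]$. Since $R$ is lacunary, $|W'\setminus W|=O(1)$. Call a multiset of at most $n$ elements of $W'$ *exceptional* if it is not a spread $n$-element subset of $W$. An exceptional multiset has fewer than $n$ members, or a member outside $W$, or two members with ratio in $[1,K)$. So there are $O(L^{n-1})$ exceptional multisets, and $\binom Ln-O(L^{n-1})$ spread $n$-element subsets of $W$.

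Suppose that such a subset $X$ has the same sum as a multiset $Z\ne X$ of $n$ elements of $R$. By (3), each member of $Z$ is less than $(1+\varepsilon)\max W$, and hence at most $\max W$. Delete from $Z$ the members below $\eta/n$, and call the result $Z'$. Then $Z'$ is exceptional: otherwise $Z=Z'$ and $X$ would be distinct spread subsets of $W$ with equal sums. Moreover,
$$\textstyle\sum Z'\le\sum X<\sum Z'+\eta.$$
For a given $Z'$, at most one $X$ satisfies these inequalities. Thus only $O(L^{n-1})$ of the sets $X$ have a second representation. For large $L$, some $X$ has none. ∎

### B Multiplication from a lacunary set

*Proof of Proposition 9.* We use variables $u=(m,p,q)$, $s$ and $e$, where $m\ge1$, and write $T$ for $p+e$. Define the positive formulas
$$\begin{aligned}
\mathrm{Node}(r)&:=r\in R\wedge(m,T-r)\in\widehat R,\\
\alpha_0&:=u\in\widehat A\wedge s\in R\wedge e\in R\wedge p+e=q+s,\\
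\beta_0&:=\exists r,r'.\,\big(\mathrm{Node}(r)\wedge\mathrm{Node}(r')\wedge r<r'<2r\big)\\
&\qquad\vee\ \exists r.\,\big(r\in R\wedge(m-1,T-2r)\in\widehat R\big).
\end{aligned}$$
The *nodes* are thus the numbers that occur in some representation of $T$ as a sum of $m+1$ elements of $R$.

**Existence.** For every $m\ge1$, the formula $\alpha_0\wedge\neg\beta_0$ has a solution. Take $t_0<\dots<t_m$ from Lemma 8, and let $s=t_0$, $e=t_m$ and $u=\sum_{i<m}(1,t_i,t_{i+1})$. Then $\alpha_0$ holds and $T=\sum_it_i$. This is the only representation of $T$ with $m+1$ summands, so $\beta_0$ fails.

**Every solution codes a path.** Assume $\alpha_0\wedge\neg\beta_0$. No representation of $T$ with $m+1$ summands repeats a summand. Any two distinct nodes differ by a factor of at least $2$, so distinct finite sets of nodes have distinct sums. Hence $T$ has exactly one such representation, by a set $X=\{t_0<\dots<t_m\}$ with $t_{i+1}\ge2t_i$.

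Consider any decomposition $u=\sum_{j=1}^m(1,r_j,r'_j)$ with $(r_j,r_j')\in A$. Both $r_1,\dots,r_m,e$ and $r'_1,\dots,r'_m,s$ have sum $T$, so both enumerate $X$. Thus $r_j\mapsto r'_j$ is a bijection from $X\setminus\{e\}$ to $X\setminus\{s\}$ that strictly increases every element. This forces $e=t_m$ and $s=t_0$. By downward induction on $i$, it also forces $t_i\mapsto t_{i+1}$. Therefore
$$u=g_0+\dots+g_{m-1},\qquad g_i=(1,t_i,t_{i+1}),$$
is the only decomposition of $u$ into elements of $\{1\}\times A$.

**Partial sums code subsets.** For $Y\subseteq\{0,\dots,m-1\}$, put $g_Y=\sum_{i\in Y}g_i$. Decompositions of $v$ and $u-v$ combine into a decomposition of $u$. So $v\preceq u$ holds exactly when $v=g_Y$ for some $Y$. Similarly, a decomposition of $g_Y$ extends to one of $u$ by adding the $g_i$ with $i\notin Y$. So $(1,r,r')\preceq g_Y$ holds exactly when $(1,r,r')=g_j$ for some $j\in Y$.

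Define
$$\mathrm{In}(k,v):=\exists r,r',p',q'.\ (1,r,r')\preceq v\wedge(k,p',q')\preceq u\wedge q'-p'=r-s.$$
Put $d_i=t_{i+1}-t_i$. Then $\mathrm{In}(k,g_Y)$ says that there are $j\in Y$ and a set $Z\subseteq\{0,\dots,m-1\}$ with
$$|Z|=k,\qquad\sum_{i\in Z}d_i=t_j-t_0=\sum_{i<j}d_i.$$
We have $d_i\ge t_i>d_0+\dots+d_{i-1}$, so the $d_i$ have distinct subset sums. The second equation therefore means $Z=\{0,\dots,j-1\}$. It follows that
$$\mathrm{In}(k,g_Y)\iff k\in Y.$$
In particular, $\mathrm{In}(k,u-g_Y)$ expresses $k\in\{0,\dots,m-1\}\setminus Y$ by a positive formula.

**Multiplication.** We finish with the standard definition of a product by a set of multiples; compare [11] and [2, Proposition 3.1]. Let $v_0$ be the first coordinate of $v$, and put
$$\begin{aligned}
\alpha_1&:=m=z+1\wedge v\preceq u\wedge v_0=y+1\wedge\mathrm{In}(0,v)\wedge\mathrm{In}(z,v),\\
\beta_1&:=\exists k.\,\big(\mathrm{In}(k,v)\wedge\mathrm{In}(k+x,u-v)\big)\\
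&\qquad\vee\ \exists k,l.\,\big(\mathrm{In}(k,v)\wedge\mathrm{In}(l,v)\wedge k<l<k+x\big),\\
\mu&:=\exists u,s,e,v.\ \alpha_0\wedge\alpha_1\wedge\neg(\beta_0\vee\beta_1).
\end{aligned}$$
By the preceding paragraphs, $\mu(x,y,z)$ holds exactly when there is a set $Y\subseteq\{0,\dots,z\}$ such that:

- $|Y|=y+1$ and $0,z\in Y$;
- if $k\in Y$ and $k+x\le z$, then $k+x\in Y$;
- distinct elements of $Y$ are at distance at least $x$.

For $x\ge1$, such a $Y$ must be the set of multiples of $x$ up to $z$. It therefore exists if and only if $z=xy$. ∎

### C Closed sets over the reals

We prove Theorem 11. Throughout, $\mathcal R$ eliminates sums and does not define multiplication on $\mathbb N$. Distances are taken in the maximum norm, which is definable. The use of monotone definable families below is adapted from [8, 13], and the decomposition into unit cubes is the one used in [3].

**Lemma 15.** *Every definable subset of $\mathbb Z^d$ is semilinear. The closed convex hull of a non-empty bounded definable set is a polytope with rational vertices. In particular, every definable real number is rational.*

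*Proof.* The definable subsets of the powers of $\mathbb N$ form an expansion of $(\mathbb N,+)$ that is closed under star and does not define multiplication. Corollary 7 gives the first claim for $\mathbb N^d$, and splitting into orthants gives it for $\mathbb Z^d$.

For the second claim, translate the set $X$ by an integer vector into some $[0,c]^d$. The set
$$S=\{(m,\lfloor x\rfloor)\mid x\in X^{[m]}\}$$
is definable, and hence semilinear. The closed convex hull of $X$ is the set of limits of sequences $z_j/m_j$ with $(m_j,z_j)\in S$ and $m_j\to\infty$.

Consider a component $b+P^*$ of $S$, with $0\notin P$. Every $(m,z)\in P$ has $m>0$, because $\|z\|\le cm$ on $S$. The limits arising from this component form the convex hull of $\{z/m\mid(m,z)\in P\}$. So the closed convex hull of $X$ is a convex finite union of rational polytopes, and hence a rational polytope. ∎

**Lemma 16.**

1. *If $D\subseteq(0,\infty)$ is definable and $D\cap[\delta,\infty)$ is finite for all $\delta>0$, then $D$ is finite.*
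2. *Let $(F_\delta)_{\delta>0}$ be a definable family of finite subsets of a bounded set, increasing as $\delta$ decreases. Then its union is finite.*
3. *Let $\succ$ be a definable asymmetric relation on a bounded definable set. Call $x$ a peak if $x\succ y$ for all other points $y$ of the set sufficiently near $x$. There are finitely many peaks.*
4. *A bounded open definable set has finitely many connected components. In particular, an infinite compact definable subset of $\mathbb R$ contains an interval.*

*Proof.* (1) Otherwise $D=\{d_0>d_1>\cdots\}$ with $d_i\to0$. The set $\{(d_i,d_i-d_{i+1})\mid i\in\mathbb N\}\cup\{(0,0)\}$ is compact and definable. By Lemma 15, its convex hull is spanned by finitely many of its points. Hence $d_i-d_{i+1}\ge cd_i$ for all $i$ and some $c>0$. So $D$ is lacunary, and Proposition 9 defines multiplication on $\mathbb N$, a contradiction.

(2) Let $D$ be the set of minimum distances of those $F_\delta$ that have at least two points. The family is a chain, so it has at most one set of each size. A positive lower bound on the minimum distance bounds the size. Thus $D$ satisfies the hypothesis of (1). So $D$ is finite, and the sizes are bounded.

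(3) Let $F_\delta$ be the set of $x$ with $x\succ y$ for all other $y$ within distance $\delta$. By asymmetry its points are at least $\delta$ apart, so it is finite. Apply (2).

(4) Order the points by their distance to the complement, breaking ties lexicographically. By compactness each component has a greatest point, and this point is a peak. For the last assertion, take the complement of the compact set in a larger open interval with rational endpoints. ∎

**Lemma 17.** *A definable Lipschitz function $\phi:[0,1]\to\mathbb R$ is piecewise affine, with finitely many pieces.*

*Proof.* Let $q$ be rational and $g(x)=\phi(x)-qx$. Order the points lexicographically by $(g(x),x)$, and separately by $(-g(x),x)$. Each order has finitely many peaks. On an interval containing none of them, $g$ is monotone. Otherwise there are $a<b<c$ with $g(b)$ strictly above, or strictly below, both $g(a)$ and $g(c)$. The rightmost maximiser, respectively minimiser, of $g$ on $[a,c]$ is then a peak.

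Let $L$ be an integer Lipschitz constant, and apply this to all multiples $q$ of $1/k$ in $[-L,L]$. Every point outside a finite set then has a neighbourhood on which no such $q$ lies strictly between two difference quotients of $\phi$. These quotients therefore differ by at most $1/k$. Put
$$\Delta_h(x)=|\phi(x+h)-2\phi(x)+\phi(x-h)|.$$
We have shown that, for each $k$, all but finitely many $y\in(0,1)$ satisfy $\limsup_{h\downarrow0}\Delta_h(y)/h\le1/k$.

Call $x\in(0,1)$ a *corner* if $\liminf_{h\downarrow0}\Delta_h(x)/h>0$. By the last statement, every corner is a peak of the definable asymmetric relation "$\Delta_h(x)>\Delta_h(y)$ for all sufficiently small $h>0$". So there are finitely many corners.

Let $J$ be a closed interval with rational endpoints that contains no corner. By Lemma 15, the convex hull of the graph of $\phi$ over $J$ is a polygon with vertices on the graph. A vertex over an interior point $x$ of $J$ is a point where the upper or the lower boundary changes slope, and this would make $x$ a corner. So the hull is a segment, and $\phi$ is affine on $J$. Hence $\phi$ is affine on each interval of $(0,1)$ that contains no corner. ∎

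**Lemma 18.** *A definable Lipschitz function $\phi:[0,1]^d\to\mathbb R$ is definable in $\mathcal L$.*

*Proof.* A continuous function on a convex set is affine exactly when it preserves midpoints, so being affine is a first-order condition. By a *box* we mean a product of non-degenerate closed intervals with rational endpoints.

We first show that every box $J_1\times\dots\times J_d\subseteq[0,1]^d$ contains a box on which $\phi$ is affine in the first variable. We prove the following by induction on $k\le d$: for every rational $u\in J_{k+1}\times\dots\times J_d$, there is a box $Q\subseteq J_1\times\dots\times J_k$ such that $\phi$ is affine in the first variable on $Q\times\{u\}$. The case $k=1$ follows from Lemma 17.

For the step, fix a rational $u\in J_{k+2}\times\dots\times J_d$. Let $F_\delta$ be the set of $t\in J_{k+1}$ such that $\phi$ is affine in the first variable on $Q\times\{(t,u)\}$ for some closed cube $Q\subseteq J_1\times\dots\times J_k$ of side $\delta$. This family is definable and increases as $\delta$ decreases. Its members are closed, by compactness and continuity. By the induction hypothesis, its union contains every rational point of $J_{k+1}$.

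By Lemma 16(2), some $F_\delta$ is infinite, and we may take $\delta$ rational. By Lemma 16(4), it contains an interval. Every cube of side $\delta$ contains a cell of the grid of mesh $\delta/2$, and only finitely many cells occur. For each cell $Q$, the set of $t$ such that $\phi$ is affine in the first variable on $Q\times\{(t,u)\}$ is closed. These finitely many closed sets cover an interval, so one of them contains an interval. This completes the induction.

Treating the variables in turn, we find inside every box a box on which $\phi$ is affine in each variable separately, and hence polynomial. On each segment in this box with rational endpoints, $\phi$ is both polynomial and piecewise affine, by Lemma 17. So it is affine on these segments, and by continuity on the whole box.

The set of points of $(0,1)^d$ near which $\phi$ is affine is therefore dense. It is also open and definable, so it has finitely many components. On each component, $\phi$ agrees with one affine function. The coefficients are rational, since $\phi$ takes definable values at rational points.

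By continuity, there are rational affine functions $\ell_1,\dots,\ell_s$ with $\phi(x)\in\{\ell_1(x),\dots,\ell_s(x)\}$ for all $x\in[0,1]^d$. Partition the cube according to the signs of the differences $\ell_i-\ell_j$. Each part is convex, and on it any two of the functions agree everywhere or nowhere. By connectedness, $\phi$ equals a single $\ell_i$ on each part. ∎

*Proof of Theorem 11.* Let $X\subseteq\mathbb R^d$ be non-empty, closed and definable. For $z\in\mathbb Z^d$, define $\phi_z:[0,1]^d\to[0,1]$ by
$$\phi_z(x)=\min(1,\mathrm{dist}(z+x,X)).$$
Order $\mathbb Z^d$ by norm, breaking ties lexicographically. This order is definable and has type $\omega$. For $z\ne0$, let $\delta(z)$ be the least uniform distance from $\phi_z$ to a function $\phi_{z'}$ with $z'$ earlier than $z$. The function $\delta$ is definable.

The functions $\phi_z$ are $1$-Lipschitz, so they form a totally bounded family by the Arzelà–Ascoli theorem. Hence, for each $\varepsilon>0$, only finitely many $z$ have $\delta(z)\ge\varepsilon$. By Lemma 16(1), $\delta$ takes finitely many positive values. So it is positive at finitely many points, and there are finitely many distinct functions $\phi_z$.

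Each of them is definable in $\mathcal L$ by Lemma 18. The set of $z$ at which a given one occurs is definable, and hence semilinear by Lemma 15. Since $X$ is closed, $X=\{z+x\mid\phi_z(x)=0\}$, and this set is definable in $\mathcal L$. ∎

### D Two real structures that eliminate sums

*Proof of Proposition 12.* We treat $(\mathcal L,\mathbb Q)$. For $\mathcal L$, omit the conditions involving $\mathbb Q$.

The structure $\mathcal V=(\mathbb R,+,<,1,\mathbb Q)$ has effective quantifier elimination down to the atoms $t=0$, $t>0$ and $t\in\mathbb Q$, where $t$ is a rational affine term. Indeed, consider $\exists x$ applied to a conjunction of such atoms and of conditions $t\notin\mathbb Q$. If an equation involves $x$, substitute. Otherwise the inequalities define an open interval, and the rationality conditions define a union of cosets of $\mathbb Q$. These two sets meet as soon as both are non-empty, and both non-emptiness conditions are quantifier-free.

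Splitting numbers into integer and fractional parts interprets $(\mathcal L,\mathbb Q)$ in the disjoint union of $(\mathbb Z,+,<)$ and $\mathcal V$. By the Feferman–Vaught theorem for disjoint unions [7], the structure is decidable, and each definable set is a finite union of sets $S+X$. Here $S$ is semilinear and $X$ is a non-empty set of the form
$$X=\{x\mid Ex=b,\ Gx<c,\ Hx\in\mathbb Q^k,\ \ell_1(x)\notin\mathbb Q,\dots,\ell_s(x)\notin\mathbb Q\},$$
with rational matrices, vectors and linear forms. We have $(Y\cup Y')^*=Y^*+Y'^*$ and $(S+X)^{[m]}=S^{[m]}+X^{[m]}$. By Theorem 1, it therefore suffices to define $\widehat X$. We claim that, for $m\ge2$,
$$X^{[m]}=\{y\mid Ey=mb,\ Gy<mc,\ Hy\in\mathbb Q^k\}.$$

The inclusion from left to right is clear. No $\ell_j$ vanishes on $U=\ker E\cap\ker H$, since it would then be a rational combination of the rows of $E$ and $H$, and so rational on $X$. Choose $h\in U$ with all $\ell_j(h)\ne0$, and let $y$ belong to the right-hand side. For all but countably many small $t$, both $y/m+th$ and $y/m-(m-1)th$ lie in $X$. Adding $m-1$ copies of the first point to the second gives $y$. ∎
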